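\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Statistical Limits for Testing Correlation of Hypergraphs\\ from Incomplete Graph Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan and Shang showed that correlation is easier to detect in unlabelled hypergraphs than in unlabelled graphs. We ask how much of this advantage remains when two Erd\H{o}s-R\'{e}nyi $m$-uniform hypergraphs, with $m\geq3$ fixed, are seen only through their graph projections. Suppose the projections have density of order $n^{-\gamma}$ and each of their edges is recorded with a fixed probability $\theta\in(0,1)$. For every $\gamma\in[0,1)$ other than $1/m$, we determine the testing threshold up to a constant factor. There are three regimes. For $\gamma>1/m$, projection costs only a constant factor, even at densities where the hyperedges cannot be reconstructed. For $\gamma\leq1/(m+1)$, the whole advantage is lost, and the squared correlation must be of order $\log n/n$, as for graphs. In between there is a third rate, attained by packing common cliques. For exact projections ($\theta=1$), we determine the order of the threshold when $\gamma=0$ or $1/m<\gamma<1$. In the dense model of Yuan and Shang, we show that no test based on projections works at any sampling probability.
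\end{abstract}

\section{Introduction}

Before matching the nodes of two networks, one would like to know whether the networks are related at all. This leads to the problem of testing correlation of two unlabelled graphs (\cite{BCLSS,WXY}). The sharp threshold is found in \cite{WXY} for Gaussian-Wigner and dense Erd\H{o}s-R\'{e}nyi graphs, and in \cite{DD} for polynomially sparse graphs. General edge weights are treated in \cite{OPH}. Yuan and Shang \cite{YS} extend the thresholds of \cite{WXY} to $m$-uniform hypergraphs and conclude that hypergraphs are easier to test. In the Gaussian case, for instance, the critical squared correlation drops from order $\log n/n$ to order $\log n/n^{m-1}$.

The tests in \cite{YS} require the hyperedges. However, a hypergraph is often available only as its projection, the graph that joins two nodes when some hyperedge contains both. A coauthorship graph is an example. Reconstruction of a random hypergraph from its projection is studied in \cite{BGP,BGPY}, noisy projections in \cite{GLX}, and detection of a planted clique from a weighted projection in \cite{AV}. These works concern a single hypergraph, while the correlation thresholds above assume independent edges, which projections do not have. In this paper, we find how far the conclusion of \cite{YS} extends to projected data. To our knowledge, no threshold was known for this problem.

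Fix $m\geq3$ and put $d=\binom m2$. We write $P_n$ for the group of permutations of $[n]=\{1,\dots,n\}$. Let $A_1,A_2$ be the adjacency tensors of two $m$-uniform hypergraphs on $[n]$, indexed by $m$-sets $e$. In the Erd\H{o}s-R\'{e}nyi model of \cite{YS}, a parent hypergraph has hyperedge probability $p$, and its hyperedges are sampled with probability $s$. Thus each tensor has independent $Bern(ps)$ entries, and the hypotheses are
\begin{equation}\label{hyp}
\begin{aligned}
H_0:&\ A_1\text{ and }A_2\text{ are independent};\\
H_1:&\ \text{given }\pi\sim Unif(P_n),\text{ the pairs }(A_{1,e},A_{2,\pi e})\text{ are i.i.d. with }\E[A_{1,e}A_{2,\pi e}]=ps^2.
\end{aligned}
\end{equation}
The correlation under $H_1$ and the expected number of hyperedges through a pair of nodes are
\[
\rho=\frac{s(1-p)}{1-ps},\qquad r=\binom{n-2}{m-2}ps.
\]
For $i=1,2$, each pair of nodes is \emph{recorded} independently with probability $\theta$. We observe only the graphs $G_1,G_2$, where $G_i$ consists of the recorded pairs that lie in a hyperedge of $A_i$. We consider two scenarios, mainly for $r\asymp n^{-\gamma}$ with $\gamma\in[0,1)$.
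\begin{itemize}
\item[] (I) {\bf Incomplete projection}: $\theta\in(0,1)$ is a constant, which may be arbitrarily close to one. We find the threshold for $\rho$ up to a constant factor for all $\gamma\neq1/m$, and up to a factor $\log n$ at $\gamma=1/m$.
\item[] (II) {\bf Exact projection}: $\theta=1$. The same tests work. We prove that they are optimal up to a constant factor for $\gamma=0$ and for $\gamma>1/m$. For the other values of $\gamma$, our bounds do not match.
\end{itemize}

The main work is the lower bound. The second moment calculations of \cite{WXY,YS} use a likelihood that factorizes over hyperedges, and this is not available here. We instead write the alternative as the null convolved with a signed measure, and let that measure act on a set of independent edges hidden inside the projection. Several ingredients have precedents. Convolution exponentials are classical in Poisson approximation (\cite{LC}), and the use of only the independent part of the noise resembles a device in \cite{SW}. Orthogonal expansions indexed by unlabelled graphs appear in \cite{MWXY,DDL}, and the removal of dense configurations in \cite{WXY,DD,DDL}. Replacing a clique count by a packing number goes back to \cite{B}.

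Write $P$ and $Q$ for the laws of $(G_1,G_2)$ under $H_0$ and $H_1$. As in \cite{YS}, the hypotheses are called distinguishable if the total variation distance $TV(P,Q)$ tends to one, and indistinguishable if it tends to zero. We write $a_n\asymp b_n$ if each is at most a constant multiple of the other. The letters $c,C$ denote positive constants that may change from line to line, and $I[E]$ is the indicator of $E$. For a multiset $J$, we write $|J|$ for its size and $J!$ for the product of the factorials of its multiplicities. The empty multiset is $0$. Throughout, $n$ is sufficiently large.

Section 2 treats incomplete projections and Section 3 treats exact projections. Section 4 collects three standard lemmas.

\section{Incomplete Projection}

For $r\asymp n^{-\gamma}$, define
\begin{equation}\label{rhostar}
\rho_*^2=\begin{cases}
\dfrac{\log n}{n},& 0\leq\gamma\leq\frac1{m+1},\\[8pt]
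n^{m-3}r^{2d-2}\log n,&\frac1{m+1}<\gamma<\frac1m,\\[4pt]
\dfrac1{n^2r^2},&\frac1m<\gamma<1.
\end{cases}
\end{equation}

\begin{Theorem}[Incomplete projection]\label{thm:1}
Fix $m\geq3$, $\theta\in(0,1)$ and $\gamma\in[0,1)$ with $\gamma\neq1/m$, and suppose $r\asymp n^{-\gamma}$. There are constants $c,C>0$ such that $H_0$ and $H_1$ are distinguishable if
\[\rho\geq C\rho_*,\]
and indistinguishable if
\[\rho\leq c\rho_*.\]
For $\gamma=1/m$, the same holds with the conditions $\rho\geq C\log n/(nr)$ and $\rho\leq c/(nr)$.
\end{Theorem}

If the hypergraphs themselves are observed and $0<\gamma<1$, the threshold is $\rho\asymp1/(nr)$. This follows from the positive part of Theorem 3.1 in \cite{YS} and Proposition \ref{sparse} below. Hence projection costs a constant factor for $\gamma>1/m$ and a power of $n$ for $0<\gamma<1/m$. For $\gamma\leq1/(m+1)$, the order of the threshold no longer depends on $m$.

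Neither transition is the reconstruction threshold. By \cite{BGPY}, partial recovery of the hyperedges is impossible for $\gamma<2/(m+1)$, even from the exact projection. For example, when $m=3$ and $1/3<\gamma<1/2$, the hyperedges cannot be recovered, but not knowing them costs only a constant factor in testing.

Both parts of the proof use a Poisson form of (\ref{hyp}). Define $0\leq\lambda\leq q$ by
\[
e^{-q}=1-ps,\qquad e^{\lambda-2q}=1-2ps+ps^2.
\]
A Poisson hypergraph with mean $x$ gives the $m$-sets independent $Poi(x)$ multiplicities. Let $F_1,F_2$ have mean $\lambda$. They are independent under $H_0$, and $F_2=\pi F_1$ under $H_1$. Let $D_1,D_2$ have mean $q-\lambda$ and be independent of each other and of everything else. Then the supports of $F_1+D_1$ and $F_2+D_2$ have exactly the law (\ref{hyp}). If $ps=o(1)$, then
\begin{equation}\label{K}
q=(1+o(1))ps,\qquad\lambda=(1+o(1))\rho q,\qquad K:=\lambda n^m\asymp n^2r\rho.
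\end{equation}
Thus $K$ is the order of the number of shared hyperedges. Put
\[
\Phi_k(x)=n^kx^{k(k-1)},\qquad\Phi(x)=\min\{\Phi_2(x),\Phi_m(x)\}.
\]
For $x>0$, we have $\Phi_2(x)\leq\Phi_m(x)$ if and only if $x\geq n^{-1/(m+1)}$. So $\rho\asymp\rho_*$ means $K^2\asymp\Phi(r)n\log n$ when $\gamma<1/m$, and $K\asymp n$ when $\gamma>1/m$.

\begin{proof}[Proof of Theorem \ref{thm:1}]
{\bf (Positive result).} This part holds for every fixed $\theta\in(0,1]$. Take $k=2$ if $\gamma\leq1/(m+1)$, and $k=m$ otherwise. Let $T(\pi)$ be the largest number of edge-disjoint $k$-cliques in $G_1\cap\pi^{-1}G_2$. The test statistic is $T_n=\max_\pi T(\pi)$. Let $\nu_0$ be the mean of $T(\pi)$ under $H_0$, which does not depend on $\pi$. Let $\nu_1$ be its mean under $H_1$ at the true permutation, which we may take to be the identity.

Under either hypothesis, $T(\pi)$ is a function of independent indicators of hyperedges and of recorded pairs. One indicator changes it by at most $d$, and the event $T(\pi)\geq\ell$ is certified by at most $4d\ell$ indicators. Hence Lemma \ref{tal} applies. We first show that, for $\gamma\leq1/m$,
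\begin{equation}\label{means}
\nu_0\leq C\Phi(r),\qquad\nu_1-\nu_0\geq c_1K
\end{equation}
with a constant $c_1>0$. Write $h=\binom{n-2}{m-2}$, so that $hq=O(1)$. If $k=2$, then $\nu_0\leq n^2r^2$ and
\[
\nu_1-\nu_0=\binom n2\theta^2e^{-2hq}(e^{h\lambda}-1)\geq c_1K.
\]

Now let $k=m$, and put $r'=\max\{r,n^{-2/(m+1)}\}=o(1)$. Fix an $m$-set $e$. Call $U\subset e$ a trace if some hyperedge of $F_1+D_1$ meets $e$ exactly in $U$. Different sets are traces independently. A set of size $i\geq2$ is a trace with probability at most
\[
qn^{m-i}\leq Crn^{2-i}\leq C(r')^{\binom i2}.
\]
If $e$ is a clique of the projection, its $d$ pairs are covered by traces. There are boundedly many possible covers, so
\begin{equation}\label{clique}
\PP(e\text{ is a clique of the projection of }F_1+D_1)\leq C(r')^d.
\end{equation}
If in addition $e$ is not a clique of the projection of $D_1$, one of the traces comes from $F_1$. The bound then gains a factor $\lambda/q$.

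Let $\nu$ be the mean of $T(\pi)$ when $F_1$ and $F_2$ are deleted. For $1/(m+1)<\gamma\leq1/m$, we have $r'=r$ and $\Phi_m(r)\leq n^2r^2$. The preceding bounds give
\[
\nu_0\leq C\Phi(r),\qquad\nu_0-\nu\leq C\frac\lambda q\Phi_m(r)\leq CKr=o(K).
\]
Under $H_1$, consider the hyperedges of $F_1$ whose pairs are all recorded in both graphs and lie in no other hyperedge of $F_1+D_1$. They can all be added to a packing built from $D_1,D_2$. Therefore, for every $\gamma>1/(m+1)$,
\begin{equation}\label{gain}
\nu_1-\nu\geq\binom nm\lambda\theta^{2d}e^{-dhq}\geq2c_1K.
\end{equation}
This proves (\ref{means}).

For $\gamma\leq1/m$, reject $H_0$ when $T_n\geq\nu_0+c_1K/2$. By Lemma \ref{tal} and the union bound, both error probabilities are at most
\[
Cn!\exp\left(-\frac{cK^2}{\Phi(r)+K}\right).
\]
This is $o(1)$ once $K\geq C\big(n\log n+\sqrt{\Phi(r)n\log n}\big)$ with $C$ large. Since $\Phi(r)\geq n\log n$ for $\gamma<1/m$ and $\Phi(r)\asymp n$ for $\gamma=1/m$, the claim follows in these cases.

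For $\gamma>1/m$, reject $H_0$ when $T_n\geq c_1K$. The power tends to one by (\ref{gain}) and Lemma \ref{tal}. Under $H_0$, by (\ref{clique}), the expected number of $m$-sets that are cliques of both projections is at most $n^{1-\epsilon}$ for a constant $\epsilon\in(0,1)$. Suppose $T(\pi)\geq c_1K$. Certify each clique of the packing by at most $2d$ hyperedges, each sharing a pair with it. A hyperedge shares a pair with at most $d$ cliques of the packing. So we can greedily select $\ell=\lceil c_1K/(2d^2)\rceil$ cliques with disjoint certificates. If $K\geq Cn$ with $C$ large, then $\ell\geq3n/\epsilon$, and Lemma \ref{bk} gives
\[
\PP(T_n\geq c_1K)\leq n!\left(\frac{en^{1-\epsilon}}{\ell}\right)^\ell\leq n!\,n^{-3n}=o(1).\qedhere
\]
\end{proof}

For a multiset $J$ of hyperedges, let $\Gamma(J)$ be the multigraph in which the multiplicity of a pair is the number of hyperedges of $J$ containing it. Let $R_1,R_2$ be independent multigraphs with i.i.d.\ $Poi(t)$ multiplicities, independent of $F_1,F_2$. Denote by $P_t$ and $Q_t$ the laws of
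\begin{equation}\label{aux}
\big(\Gamma(F_1)+R_1,\ \Gamma(F_2)+R_2\big)
\end{equation}
under $H_0$ and $H_1$.

\begin{proof}[Proof of Theorem \ref{thm:1}]
{\bf (Negative result).} In all cases $\rho=o(1)$, so $\lambda=o(q)$. For $\gamma\geq1/m$, the result follows from (\ref{K}) and Proposition \ref{sparse}. For $\gamma<1/m$, Lemma \ref{hidden} applies with $\zeta\geq1-\theta$. It gives $TV(P,Q)\leq TV(P_t,Q_t)+o(1)$ for some $t\asymp r$. Then $t\geq n^{-1/m}$ and $\Phi(t)\asymp\Phi(r)$, and Proposition \ref{core} completes the proof.
\end{proof}

The first lemma finds independent edges inside the projection. They come from hyperedges of which only one pair affects the observation.

\begin{Lemma}\label{hidden}
Let $\theta\in(0,1]$ and $\lambda\leq q/2$. Suppose $\zeta:=1-\theta e^{-r/(4d)}\geq n^{-1/(2d)}$, and put $t=\min\{1,\zeta^{d-1}r/8\}$. Then $TV(P,Q)\leq TV(P_t,Q_t)+o(1)$.
\end{Lemma}

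\begin{proof}[Proof of Lemma \ref{hidden}]
We treat the two graphs separately and drop the index $i$. Split $D=D'+D''$ into independent Poisson hypergraphs with mean $q_0=(q-\lambda)/2\geq ps/4$. Let each hyperedge of $D'$ mark one of its $d$ pairs uniformly at random. Call a pair \emph{blind} if it is unrecorded or marked. By Poisson splitting, pairs are blind independently, with probability at least $\zeta$. An unrecorded pair is absent from $G$, and a recorded marked pair is present. So $F$ and $D''$ have no effect on blind pairs.

For a pair $f$, let $X_f$ be the number of $m$-sets containing $f$ whose other $d-1$ pairs are all blind. With $h=\binom{n-2}{m-2}$, we have $\E X_f\geq\zeta^{d-1}h$. Expose the nodes outside $f$ one at a time. Each changes $X_f/h$ by at most $(m-2)/(n-2)$. By the bounded differences inequality, the event
\[
E=\{X_f\geq\zeta^{d-1}h/2\text{ for all }f\}
\]
fails with probability at most $n^2\exp(-cn\zeta^{2d-2})=o(1)$.

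Condition on the recorded pairs, on $D'$ and on the marks, and suppose $E$ holds. As $f$ ranges over the pairs that are not blind, the families counted by $X_f$ are disjoint. The only effect on $G$ of a hyperedge in the family of $f$ is to cover $f$. The number of hyperedges of $D''$ in this family is $Poi(q_0X_f)$, and $q_0X_f\geq t$. Write this number as $R_f$ plus an independent $Poi(q_0X_f-t)$ variable. Then $G$ is obtained from $\Gamma(F)+R$ using only randomness independent of $(F,R)$. The construction is the same under both hypotheses, so the data processing inequality gives the result.
\end{proof}

We next bound $TV(P_t,Q_t)$. We use finite signed measures on multigraphs and on pairs of multigraphs, with convolution $*$ as the product. The total variation norm satisfies $\|\alpha*\beta\|\leq\|\alpha\|\|\beta\|$. Let $\mu$ be the law of $R_1$ and let $\delta_W$ be the point mass at $W$. For a multiset $J=\{e_1,\dots,e_j\}$ of hyperedges, define
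\[
u_e=\delta_{\Gamma(e)}-\delta_0,\qquad u_J=u_{e_1}*\dots*u_{e_j},\qquad g_J=\frac{d(u_J*\mu)}{d\mu}.
\]
For a multiset $B$ of hyperedges, let $S_B$ average a function over the permutations that fix every node of $B$. This is an orthogonal projection on $L^2(\mu)$.

We regard a kernel in $L^2(\mu\otimes\mu)$ as an operator on $L^2(\mu)$, so that its norm $\|\cdot\|_2$ is the Hilbert-Schmidt norm. Recall that $0\preceq X\preceq Y$ implies $\|X\|_2\leq\|Y\|_2$, where $\preceq$ is the positive semidefinite order.

\begin{Lemma}\label{expand}
Suppose that every multiset of hyperedges can be written as $B+J$, with $B$ in a family $\mathcal B$ and $J$ in a finite family $\mathcal J_B$. Put
\[
Z_B=\Big\|\sum_{J\in\mathcal J_B}\frac{\lambda^{|J|}}{J!}\,S_Bg_J\otimes S_Bg_J\Big\|_2.
\]
Then
\[
2TV(P_t,Q_t)\leq\sqrt{Z_0^2-1}+\sum_{B\in\mathcal B,\,B\neq0}\frac{(4\lambda)^{|B|}}{B!}Z_B.
\]
The same holds if $\Gamma$ is replaced throughout by the identity map and $R_1,R_2$ are Poisson hypergraphs with mean $t$.
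\end{Lemma}

\begin{proof}[Proof of Lemma \ref{expand}]
Under $H_0$, the law of $(\Gamma(F_1),\Gamma(F_2))$ is the convolution exponential
\[
\eta=\exp\Big(\lambda\sum_e(u_e\otimes\delta_0+\delta_0\otimes u_e)\Big).
\]
Under $H_1$ and given $\pi$, it is $\exp\big(\lambda\sum_e(\delta_{\Gamma(e)}\otimes\delta_{\Gamma(\pi e)}-\delta_0\otimes\delta_0)\big)$. The two exponents differ by $\lambda\sum_eu_e\otimes u_{\pi e}$. Hence $P_t=\eta*(\mu\otimes\mu)$ and $Q_t=P_t*\Xi$, where
\[
\Xi=\E_\pi\exp\Big(\lambda\sum_eu_e\otimes u_{\pi e}\Big)=\sum_M\frac{\lambda^{|M|}}{M!}\,\E_{\pi,\pi'}\big[u_{\pi M}\otimes u_{\pi'M}\big].
\]
Here $M$ runs over all multisets of hyperedges, $\pi,\pi'$ are independent and uniform, and the series converges in norm. As $\eta$ is a probability measure,
\[
\|Q_t-P_t\|\leq\|\Xi*(\mu\otimes\mu)-\mu\otimes\mu\|.
\]

Choose one decomposition $M=B+J$ for every $M$, and group the terms by $B$. Within a group, write $\pi=\tau\sigma$ and $\pi'=\tau'\sigma'$ with four independent factors. Here $\tau,\tau'$ are uniform on $P_n$, and $\sigma,\sigma'$ are uniform among the permutations fixing every node of $B$. Relabelling by $\tau,\tau'$ preserves both the norm and $\mu\otimes\mu$. Also $\|u_B\otimes u_B\|\leq4^{|B|}$. So the group contributes at most
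\[
4^{|B|}\Big\|\sum_J\frac{\lambda^{|B|+|J|}}{(B+J)!}\,S_Bg_J\otimes S_Bg_J\Big\|_{L^1(\mu\otimes\mu)},
\]
where $J$ runs over a subset of $\mathcal J_B$. Bound the $L^1$ norm by the $L^2$ norm. Every summand is positive semidefinite and $(B+J)!\geq B!J!$, so the contribution is at most $(4\lambda)^{|B|}Z_B/B!$.

For $B=0$, the term $J=0$ cancels $\mu\otimes\mu$. Every other $g_J$ has mean zero, so the rest of this group contributes at most $\sqrt{Z_0^2-1}$. We used only that $\Gamma$ is additive and commutes with permutations, which gives the last assertion.
\end{proof}

The following proposition is the main step.

\begin{Proposition}\label{core}
There is a constant $c_0>0$, depending only on $m$, with the following property. If $n^{-1/m}\leq t\leq1$ and $K^2\leq c_0\Phi(t)n\log n$, then $TV(P_t,Q_t)=o(1)$.
\end{Proposition}

\begin{proof}[Proof of Proposition \ref{core}]
In this proof, constants depend only on $m$. Write $\Phi_k=\Phi_k(t)$ and $\Phi=\Phi(t)$. Since $\log\Phi_k$ is concave in $k$, we have $\Phi_k\geq\Phi$ for $2\leq k\leq m$. Moreover $\Phi_k\geq n^{k(m+1-k)/m}$. Thus $n\leq\Phi\leq n^2t^2$, and $\Phi_k\geq n^{4/3}$ for $2\leq k\leq m-1$. Put
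\[
\Delta=n^{1/10}\sqrt{\Phi/n},\qquad L=30d,\qquad\epsilon=\frac1{20d}.
\]
Then
\begin{equation}\label{Delta}
n^{1/10}\leq\Delta\leq n^{3/5},\qquad\Phi_k\geq\sqrt{\Phi n^{4/3}}\geq n\Delta\quad(2\leq k\leq m-1).
\end{equation}

\emph{Step 1: removing dense configurations.} An \emph{obstruction} is a multiset of hyperedges of one of the following types.
\begin{itemize}
\item[(a)] $\lceil\Delta\rceil$ hyperedges with a common node.
\item[(b)] $L$ hyperedges with a common pair.
\item[(c)] $2L$ hyperedges $e_1,e_1',\dots,e_L,e_L'$ with $\{x,z_i\}\subset e_i$ and $\{y,z_i\}\subset e_i'$, for some nodes $x\neq y$ and $z_i\notin\{x,y\}$. This type is used only when $t\leq n^{-1/(10d)}$.
\end{itemize}
Call $J$ \emph{good} if it contains no obstruction. By removing obstructions one at a time, we can write every multiset as $B+J$, where $B$ is a sum of obstructions and $J$ is good. We apply Lemma \ref{expand} with $\mathcal J_B$ equal to the family of all good multisets.

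Summing over all obstructions $O$,
\[
\beta:=\sum_O\frac{(n^\epsilon\lambda)^{|O|}}{O!}\leq n\Big(\frac{en^\epsilon K}{n\Delta}\Big)^{\lceil\Delta\rceil}+n^2\Big(\frac{n^\epsilon K}{n^2}\Big)^L+n^2\Big(\frac{n^{2\epsilon}K^2}{n^3}\Big)^LI\big[t\leq n^{-1/(10d)}\big].
\]
For $c_0\leq1$, we have $K/(n\Delta)\leq n^{-1/10}\sqrt{\log n}$ and $K^2/n^3\leq t^2\log n$. Hence $\beta=o(1)$, and
\[
\sum_{B\neq0}\frac{(n^\epsilon\lambda)^{|B|}}{B!}\leq\sum_{i\geq1}\beta^i=o(1).
\]
It therefore suffices to prove
\begin{equation}\label{goal}
Z_0^2\leq1+o(1),\qquad4^{|B|}Z_B\leq n^{\epsilon|B|}\quad(B\neq0).
\end{equation}

Call a multigraph $W$ good if it is contained in $\Gamma(J)$ for some good $J$. In such a multigraph, every node has at most $m\Delta$ neighbours and every multiplicity is less than $L$.

If $t\leq n^{-1/(10d)}$, then any two nodes $x,y$ also have at most $3mL$ common neighbours. Indeed, at most $mL$ of them lie in a hyperedge of $J$ containing both $x$ and $y$. Any other common neighbour $z$ gives two distinct hyperedges $e\supset\{x,z\}$ and $e'\supset\{y,z\}$, which contain at most $2m$ nodes. More than $2mL$ such neighbours would produce an obstruction of type (c) by greedy selection.

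\emph{Step 2: comparison with a diagonal operator.} For a multigraph $W$, let $\psi_W$ be the density with respect to $\mu$ of the convolution of $\mu$ with the measures $\delta_f-\delta_0$, one for each edge $f$ of $W$ counted with multiplicity. By Lemma \ref{charlier}, the functions $\psi_W$ are orthogonal and $\|\psi_W\|_2^2=W!\,t^{-|W|}$. For good $W$, we have $W!\leq L^{|W|}$.

A \emph{piece} is a nonempty set $a$ of pairs that spans $v(a)\leq m$ nodes. Writing $\delta_f=\delta_0+(\delta_f-\delta_0)$ for each pair $f\subset e_i$ shows that, for $J=\{e_1,\dots,e_j\}$,
\[
g_J=\sum_{a_1\subset\Gamma(e_1),\dots,a_j\subset\Gamma(e_j)}\psi_{a_1+\dots+a_j},
\]
where the $a_i$ are pieces. There are at most $2^{dj}$ terms. By the Cauchy-Schwarz inequality,
\[
g_J\otimes g_J\preceq2^{dj}\sum_{a_1\subset\Gamma(e_1),\dots,a_j\subset\Gamma(e_j)}\psi_{a_1+\dots+a_j}\otimes\psi_{a_1+\dots+a_j}.
\]
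A piece $a$ lies in at most $n^{m-v(a)}$ hyperedges. Summing over multisets with weight $1/J!$ is the same as summing over sequences with weight $1/j!$. Therefore $\sum_{J\text{ good}}\lambda^{|J|}g_J\otimes g_J/J!$ is dominated by the operator with eigenfunctions $\psi_W$ and eigenvalues
\[
w(W)=I[W\text{ good}]\sum_{j\geq0}\frac1{j!}\sum_{a_1+\dots+a_j=W}\ \prod_{i=1}^j\frac{(2L)^dK}{n^{v(a_i)}t^{|a_i|}}.
\]
Node permutations permute the functions $\psi_W$ and preserve $w$. After projecting by $S_B$, one eigenvalue remains for each orbit. Thus
\begin{equation}\label{orbits}
Z_B^2\leq\sum_{[W]}w(W)^2,
\end{equation}
where $[W]$ runs over the orbits under the permutations fixing every node of $B$.

\emph{Step 3: multiple decompositions.} A multigraph can be cut into pieces in many ways, and $w(W)^2$ counts pairs of these. Put $\phi(a)=n^{v(a)}t^{2|a|}$, so that
\[
\Big(\frac{K}{n^{v(a)}t^{|a|}}\Big)^2=\frac{\Phi}{\phi(a)}\cdot\frac{K^2}{\Phi n^{v(a)}}\leq\frac{\Phi}{\phi(a)}\cdot\frac{c_0\log n}{n^{v(a)-1}}.
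\]
By Lemma \ref{pieces} below, every good $W$ satisfies
\[
\sum_{j\geq0}\frac1{j!}\sum_{a_1+\dots+a_j=W}\ \prod_{i=1}^j\frac\Phi{\phi(a_i)}\leq\exp\Big(\sum_{a\subset W}\frac\Phi{\phi(a)}\Big)\leq e^{C|W|}.
\]
Apply the Cauchy-Schwarz inequality to the sum defining $w(W)$. Since $|W|\leq dj$ in every term, the factor $e^{C|W|}$ can be absorbed into the product. We get
\begin{equation}\label{wsq}
w(W)^2\leq I[W\text{ good}]\sum_{j\geq0}\frac1{j!}\sum_{a_1+\dots+a_j=W}\ \prod_{i=1}^j\frac{C_1c_0\log n}{n^{v(a_i)-1}},
\end{equation}
where $C_1$ does not depend on $c_0$.

\emph{Step 4: summing over orbits.} Let $V$ be the node set of $B$, and let $b=|V|\leq m|B|$. Let $\Sigma_v$ be the part of (\ref{orbits}) in which $W$ has exactly $v$ non-isolated nodes outside $V$. Fix a set $U$ of $v$ nodes outside $V$. Each such orbit has $v!/\mathrm{aut}(W)$ members whose non-isolated nodes outside $V$ form $U$. Here $\mathrm{aut}(W)$ is the number of permutations of $U$ that preserve such a member.

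The sum of $C_1c_0n^{1-v(a)}\log n$ over all pieces $a$ on $U\cup V$ is at most
\[
Y_v=C_2c_0\frac{(v+b)^2\log n}{n},
\]
because $v(a)\geq2$ and $v+b\leq n$. At least $v/m$ pieces are needed to cover $U$. Hence (\ref{wsq}) gives
\[
\Sigma_v\leq\alpha_v\sum_{j\geq v/m}\frac{Y_v^j}{j!},\qquad\alpha_v=\max_{W\text{ good}}\frac{\mathrm{aut}(W)}{v!}\leq1.
\]
There are three ranges of $v$.

If $v\leq b$, then $\Sigma_v\leq e^{Y_v}\leq n^{2C_2c_0b}$.

If $b<v<n^{4/5}$, then $eY_v/j\leq n^{-1/6}$ for all $j\geq v/m$. So $\Sigma_v\leq2n^{-v/(6m)}$.

Finally, let $v>b$ and $v\geq n^{4/5}$. At most $v/2$ components of $W$ lie inside $U$. To specify an automorphism, choose the image of one root in each of them, in at most $v$ ways each. Then follow a spanning forest from these roots and from $V$. Every other node has at most $m\Delta\leq v$ possible images. Thus $\mathrm{aut}(W)\leq(vm\Delta)^{v/2}$, and by (\ref{Delta}),
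\[
\alpha_v\leq\Big(\frac{e^2m\Delta}{v}\Big)^{v/2}\leq n^{-v/11}.
\]
Since $e^{Y_v}\leq n^{2C_2c_0v}$, we obtain $\Sigma_v\leq n^{-v/12}$ when $c_0$ is small.

Adding the three ranges yields
\[
Z_B^2\leq(b+1)n^{2C_2c_0b}+o(1),
\]
uniformly in $B$. For small $c_0$ this implies (\ref{goal}).
\end{proof}

\begin{Lemma}\label{pieces}
In the setting of Proposition \ref{core}, every good multigraph $W$ satisfies
\[\sum_{a\subset W}\frac{\Phi}{\phi(a)}\leq C|W|,\]
where the sum is over pieces and $C$ depends only on $m$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{pieces}]
There are boundedly many isomorphism types of pieces. So it suffices to show that each piece $a$ has at most $C|W|\phi(a)/\Phi$ copies in $W$. This is clear for a single edge. Note that $W$ has at most $mn\Delta$ distinct edges.

First suppose $t>n^{-1/(10d)}$. Let $a$ have $k\geq3$ nodes and $y+1$ components. Embedding a spanning forest and using $\Delta\leq n^{3/5}$, we see that the number of copies is at most
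\[
C|W|(n\Delta)^y\Delta^{k-2-2y}\leq C|W|n^{4(k-2)/5}.
\]
On the other hand, $\phi(a)/\Phi\geq n^{k-2}t^{2d}\geq n^{k-2-1/5}\geq n^{4(k-2)/5}$.

Now suppose $t\leq n^{-1/(10d)}$. We list the nodes of $a$ in blocks. The first block starts with the two ends of an edge. As long as some unlisted node has at least two listed neighbours in $a$, add it to the current block. When there is none, start a new block. If some unlisted node has one listed neighbour, start with that node and call the block \emph{attached}. Otherwise start with the two ends of an edge among the unlisted nodes, and call the block \emph{free}.

Suppose that $x$ attached blocks and $y$ free blocks follow the first block. Two nodes of $W$ have at most $3mL$ common neighbours. So $a$ has at most $C|W|\Delta^x(n\Delta)^y$ copies in $W$.

Factor $\phi(a)$ over the blocks, assigning each edge to the block of its later end. The first block contributes at least $\Phi$. An attached block has $k$ nodes with $1\leq k\leq m-2$, and each has at most one neighbour in earlier blocks. It receives at most $\binom{k+1}2$ edges, so it contributes at least $\Phi_{k+1}/n\geq\Delta$ by (\ref{Delta}). A free block has $k$ nodes with $2\leq k\leq m-2$, and no edges to earlier blocks. It contributes at least $\Phi_k\geq n\Delta$. Hence $\phi(a)\geq\Phi\Delta^x(n\Delta)^y$, as required.
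\end{proof}

For $\gamma\geq1/m$, we use a bound that holds even when the hypergraphs are observed. It is a hypergraph analogue of the pseudoforest bound in \cite{WXY}.

\begin{Proposition}\label{sparse}
If $K\leq n/(32m)$ and $\lambda=o(q)$, then the laws of $(A_1,A_2)$ under $H_0$ and $H_1$ are at total variation distance $o(1)$. In particular, $TV(P,Q)=o(1)$ for every $\theta$.
\end{Proposition}

\begin{proof}[Proof of Proposition \ref{sparse}]
A connected multiset of $j$ hyperedges can be encoded as follows. Arrange its hyperedges in a rooted plane tree in which each child meets its parent. There are at most $4^j$ tree shapes. List the $m$ nodes of the root. For every other hyperedge, give the position in its parent of a shared node, and list its remaining $m-1$ nodes. The list has $(m-1)j+1$ entries.

Call the multiset \emph{complex} if it has at most $(m-1)j-1$ nodes, that is, if at least two entries repeat earlier ones. There are at most $(4m)^j(mj)^4n^{(m-1)j-1}$ complex multisets of size $j$. The other connected multisets of size $j$ fall into at most $(4m)^j(mj)^2$ isomorphism classes. Consequently, the multisets of size $j$ with no complex component fall into at most $C^j$ classes.

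Apply the last assertion of Lemma \ref{expand} with $R_i=D_i$ and $t=q-\lambda$. Take $B$ to be the union of the complex components. Let $\mathcal J_B$ consist of the multisets that have no complex component and avoid the nodes of $B$. By Lemma \ref{charlier}, the $g_J$ are now orthogonal, with $\|g_J\|_2^2=J!\,t^{-|J|}$. The orbits in $\mathcal J_B$ are isomorphism classes. As in (\ref{orbits}),
\[
Z_B^2\leq\sum_{j\geq0}C^j(\lambda/t)^{2j}=1+o(1)
\]
uniformly in $B$. Finally, $\sum_{B\neq0}(4\lambda)^{|B|}/B!\leq\sum_{i\geq1}\beta^i$, where now
\[
\beta=\frac1n\sum_{j\geq1}(mj)^4\Big(\frac{16mK}n\Big)^j=O(1/n).\qedhere
\]
\end{proof}

\section{Exact Projection}

When $\theta=1$, every pair is recorded. Lemma \ref{hidden} still applies, because a pair that is already covered is unaffected by further hyperedges. This gives the following result.

\begin{Theorem}[Exact projection]\label{thm:2}
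Fix $m\geq3$ and $\gamma\in[0,1)$ with $\gamma\neq1/m$. Suppose $\theta=1$ and $r\asymp n^{-\gamma}$, and let $\rho_*$ be as in (\ref{rhostar}). There are constants $c,C>0$ such that $H_0$ and $H_1$ are distinguishable if $\rho\geq C\rho_*$. They are indistinguishable if
\[
\gamma>\frac1m\ \text{ and }\ \rho\leq c\rho_*,\qquad\text{or}\qquad\gamma\leq\frac1{d(m+1)}\ \text{ and }\ \rho\leq c\,r^{d-1}\rho_*.
\]
\end{Theorem}

In particular, $\rho_*$ is the order of the threshold for $\gamma=0$ and for $\gamma>1/m$. For $0<\gamma\leq1/(d(m+1))$, the lower bound exceeds the hypergraph threshold $1/(nr)$ by a power of $n$. So a polynomial loss occurs even with no missing edges. We do not know whether $\rho_*$ is the order of the threshold for exact projections when $0<\gamma<1/m$.

\begin{proof}[Proof of Theorem \ref{thm:2}]
{\bf (Positive result).} The proof in Section 2 covers $\theta=1$.

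{\bf (Negative result).} In both cases $\lambda=o(q)$. For $\gamma>1/m$, use Proposition \ref{sparse}. For $\gamma\leq1/(d(m+1))$, we have $\zeta=1-e^{-r/(4d)}\asymp r$, so Lemma \ref{hidden} applies with $t\asymp r^d$. Then $t\geq cn^{-1/(m+1)}$ and $\Phi(t)\asymp n^2r^{2d}$. By (\ref{K}), the condition of Proposition \ref{core} holds when $\rho^2\leq c\,r^{2d-2}\log n/n$ with $c$ small.
\end{proof}

The sharp Erd\H{o}s-R\'{e}nyi threshold of \cite{YS} is proved under the condition $\log\frac1p=o(\log n)$. The last theorem shows that it has no counterpart for projections.

\begin{Theorem}[Dense parent hypergraph]\label{thm:3}
Fix $m\geq3$ and $\theta\in(0,1]$, and suppose $\log\frac1p=o(\log n)$. Then $H_0$ and $H_1$ are indistinguishable from $(G_1,G_2)$ for every sequence $s\in(0,1]$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:3}]
By passing to subsequences, we may treat three ranges of $r$ separately.

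If $r\geq3\log n$, each pair is uncovered with probability at most $n^{-3}$. Under both hypotheses, with probability $1-o(1)$, each $G_i$ is then just the set of recorded pairs. Hence $TV(P,Q)=o(1)$.

Otherwise $ps=o(1)$ and $\rho\leq s\leq rn^{-1+o(1)}$. By (\ref{K}), $\lambda=o(q)$ and $K\leq r^2n^{1+o(1)}$. If $r\leq n^{-1/(4dm)}$, then $K=o(n)$, and Proposition \ref{sparse} applies.

If $n^{-1/(4dm)}<r<3\log n$, then Lemma \ref{hidden} applies with $\zeta\geq cn^{-1/(4dm)}$ and $t\geq cn^{-1/(4m)}$. Here $\Phi(t)=n^2t^2\geq n^{3/2}$, while $K^2\leq n^{2+o(1)}$. Proposition \ref{core} finishes the proof.
\end{proof}

\section{Additional Lemmas}

The first lemma is Talagrand's inequality for certifiable functions (\cite{AS}, Section 7.7). The form around the mean follows from the form around the median by integrating the tail bound.

\begin{Lemma}[Talagrand]\label{tal}
Let $X$ be a nonnegative integer-valued function of finitely many independent random variables. Suppose that changing one variable changes $X$ by at most $L$. Suppose also that whenever $X\geq\ell$, the values of some $L\ell$ or fewer variables force $X\geq\ell$. Then for all $x>0$,
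\[
\PP(|X-\E X|\geq x)\leq C\exp\left(-\frac{cx^2}{\E X+x+1}\right),
\]
where $c$ and $C$ depend only on $L$.
\end{Lemma}

The next lemma follows from the van den Berg-Kesten inequality (\cite{BK}) and the union bound; see also \cite{ET}.

\begin{Lemma}[Disjoint occurrence]\label{bk}
Consider increasing events, determined by finitely many independent Bernoulli variables, whose probabilities sum to $\Lambda$. The probability that some $\ell$ of them occur with pairwise disjoint certificates is at most $\Lambda^\ell/\ell!$.
\end{Lemma}

The last lemma is the orthogonality of the Charlier polynomials.

\begin{Lemma}[Charlier polynomials]\label{charlier}
Let $\psi_k$ be the density of $(\delta_1-\delta_0)^{*k}*Poi(t)$ with respect to $Poi(t)$. If $Y\sim Poi(t)$, then $\E[\psi_k(Y)\psi_l(Y)]=k!\,t^{-k}I[k=l]$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{charlier}]
The series $\sum_kx^k\psi_k(Y)/k!$ is the density $e^{-x}(1+x/t)^Y$ of $Poi(t+x)$ with respect to $Poi(t)$. The product of its values at $x$ and $x'$ has mean $e^{xx'/t}$. Comparing coefficients gives the result.
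\end{proof}

\begin{thebibliography}{99}
\bibitem{AV} Alaluusua, K. and Vinay Kumar, B. R. (2026). Planted clique detection and recovery from the hypergraph adjacency matrix. arXiv:2604.08691.
\bibitem{AS} Alon, N. and Spencer, J. H. (2016). \emph{The Probabilistic Method}, 4th ed. Wiley.
\bibitem{BCLSS} Barak, B., Chou, C.-N., Lei, Z., Schramm, T. and Sheng, Y. (2019). (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. \emph{Advances in Neural Information Processing Systems} {\bf 32}.
\bibitem{BK} van den Berg, J. and Kesten, H. (1985). Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} {\bf 22}.
\bibitem{B} Bollob\'{a}s, B. (1988). The chromatic number of random graphs. \emph{Combinatorica} {\bf 8}.
\bibitem{BGP} Bresler, G., Guo, C. and Polyanskiy, Y. (2024). Thresholds for reconstruction of random hypergraphs from graph projections. \emph{Conference on Learning Theory}. arXiv:2502.08840.
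\bibitem{BGPY} Bresler, G., Guo, C., Polyanskiy, Y. and Yao, A. (2025). Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.
\bibitem{DD} Ding, J. and Du, H. (2022). Detection threshold for correlated Erd\H{o}s-R\'{e}nyi graphs via densest subgraphs. arXiv:2203.14573.
\bibitem{DDL} Ding, J., Du, H. and Li, Z. (2023). Low-degree hardness of detection for correlated Erd\H{o}s-R\'{e}nyi graphs. arXiv preprint.
\bibitem{ET} Erd\H{o}s, P. and Tetali, P. (1990). Representations of integers as the sum of $k$ terms. \emph{Random Structures Algorithms} {\bf 1}.
\bibitem{GLX} Gong, S., Li, Z. and Xu, Q. (2025). Detection and reconstruction of a random hypergraph from noisy graph projection. arXiv preprint.
\bibitem{LC} Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} {\bf 10}.
\bibitem{MWXY} Mao, C., Wu, Y., Xu, J. and Yu, S. H. (2024). Testing network correlation efficiently via counting trees. \emph{Ann. Statist.} {\bf 52}.
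\bibitem{OPH} Oren-Loberman, M., Paslev, V. and Huleihel, W. (2024). Testing dependency of weighted random graphs. arXiv:2409.14870.
\bibitem{SW} Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} {\bf 50}.
\bibitem{WXY} Wu, Y., Xu, J. and Yu, S. H. (2023). Testing correlation of unlabeled random graphs. \emph{Ann. Appl. Probab.} {\bf 33}. arXiv:2008.10097.
\bibitem{YS} Yuan, M. and Shang, Z. (2022). Statistical limits for testing correlation of hypergraphs. arXiv preprint.
\end{thebibliography}

\end{document}
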